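# Understanding the Density Bias of Context Parroting: Which Embeddings Preserve Long-Run Statistics?

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series foundation models often forecast by *parroting*: they match the last $m$ values to a motif in the context and copy what followed it. We study one attention head that parrots a fixed context autoregressively, and we ask which design choices preserve the long-run distribution of the data. For single-token queries we give a complete answer. A sampling head preserves this distribution for every context if and only if its attention weights are a calibrated posterior. For a deterministic embedding, this happens if and only if the head is a quantizer.

Continuous embeddings instead have a *density bias*, which can survive unlimited context and arbitrarily sharp attention. For a family of intermittent series with exponent $\alpha\in(0,1)$, any fixed injective ReLU embedding, and polynomially small bandwidths, we determine the phase diagram off its boundary. If $\alpha>4/(1+\sqrt{8m+9})$, sampled forecasts collapse to a flat line at every such bandwidth down to the resolution of the context. A quantized head recovers the correct distribution throughout. We also show that, for Baire-generic data from the logistic map and infinite context, single-token continuous heads approach *every* invariant measure as attention sharpens.

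## 1 Introduction

A forecast of a chaotic system eventually loses track of the true trajectory. After that, it is judged by its *climate*, the long-run distribution of its values. Time series foundation models (TSFMs) differ sharply on this test. Chronos (Ansari et al., 2024) reproduces chaotic attractors better than several newer models, and it often does so by copying from its context (Zhang and Gilpin, 2025a,b).

Yu et al. (2025) trace this behavior to two design choices. A quantized embedding makes attention local, which encourages parroting. A cross-entropy loss lets the model sample an outcome instead of regressing to the mean. Their evidence for both effects is empirical, and it leaves a design question open. Suppose that a model has a continuous embedding, but attends very locally and samples its forecasts. Does it get the climate right?

We answer this question for the parroting mechanism itself, modeled as one attention head over a fixed context. Our main results are as follows.

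- **Embedding and Decoding → Climate.** We characterize all single-token heads, deterministic or randomized, that preserve the distribution of every context under sampling. Quantizers are the only deterministic ones. No head succeeds with mean, median or mode decoding. (See Section 2.)
- **Continuous Embedding → Density Bias.** Where a series is nearly constant, a continuous head that matches $m$ values raises the data density to the power $m+1$. Sharper attention need not help. For $m=1$ and generic invariant measures of the logistic map, the infinite-context climates accumulate at every invariant measure. (See Section 3.)
- **Motif Length and Bandwidth → Collapse.** For a Pomeau–Manneville-type source, we find the exact boundary between a correct climate and a flat forecast, as context length, attention sharpness and horizon grow together polynomially. Longer motifs enlarge the region of collapse. (See Section 4.)

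**Motivation: collapse without averaging.** Flat forecasts are usually blamed on regression to the mean. The collapse in Section 4 involves no averaging of outputs and no observation noise. Each generated value is copied from the context, and it follows a motif whose distance to the query tends to zero. The error comes entirely from how attention chooses among nearly perfect matches.

**Implications for scaling.** One might expect the embedding to matter less as contexts grow and attention sharpens. For parroting, these limits can instead turn a small bias into a complete loss of the climate. Our results do not cover deep trained networks, which may learn to correct the bias. See Appendix A for related work.

## 2 Calibration: Which Design Choices Preserve the Climate?

In this section, we define the model and characterize the heads that preserve the climate. Proofs are in Appendix B.

**PARROTING.** Let $x_1,\dots,x_L$ be a context, read cyclically, with empirical distribution $\rho$. Position $j$ has key $\mathbf k_j=(x_{j-m},\dots,x_{j-1})$ and value $x_j$. The query $\mathbf w=(w_1,\dots,w_m)$ lists the last $m$ values of the series, oldest first. Given a similarity $\kappa\ge0$, the head computes
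$$
a_j\ \propto\ \prod_{i=1}^m\kappa(w_i,k_{j,i}),\qquad \sum_j a_j=1 .
$$
Its predictive law is $\sum_j a_j\delta_{x_j}$. Unless stated otherwise, the next value is sampled from this law. Generation starts at the end of the context. Generated values enter the query but not the keys, as in cross-attention to an encoded context.

A **continuous head** has a continuous embedding $\boldsymbol\phi$ and a bandwidth $\varepsilon>0$:
$$
\kappa(x,y)=\exp\big(-\|\boldsymbol\phi(x)-\boldsymbol\phi(y)\|^2/2\varepsilon^2\big).
$$
This is softmax dot-product attention with a bias on each key.

A **quantized head** partitions the values into bins. It sets $\kappa(x,y)=1$ if $x$ and $y$ share a bin, and $\kappa(x,y)=0$ otherwise. If distinct bins are embedded at distance at least $1$, the softmax formula agrees with this head for $T$ steps, except with probability at most $LTe^{-1/(2\varepsilon^2)}$.

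A **general head** replaces each value $x$, as it enters the query, by a possibly random code $z\sim Q(x,\cdot)$. It uses any measurable similarity $\kappa(z,y)\ge0$ such that $\kappa(z,x)>0$ almost surely. One example is the **dithered head**. It takes $z\sim\mathcal N(\boldsymbol\phi(x),\varepsilon^2\mathbf I)$ and $\kappa(z,y)=\exp(-\|z-\boldsymbol\phi(y)\|^2/2\varepsilon^2)$.

**FAITHFULNESS.** Let $m=1$. Tokens may lie in any set, so they may be whole patches. A *decoder* $\mathcal D$ maps the predictive law to the law of the output; sampling is the identity decoder. A head with a decoder is *faithful* if, for every context, an input with law $\rho$ gives an output with law $\rho$.

For a finitely supported prior $p$, draw $X\sim p$ and $z\sim Q(X,\cdot)$. The attention paid to token $y$ is
$$
A_y=\frac{p_y\,\kappa(z,y)}{\sum_{y'}p_{y'}\,\kappa(z,y')}.
$$
The head is *calibrated* if $\mathbb P(X=y\mid A)=A_y$ for all such $p$ and all $y$.

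**Theorem 1.** Consider a general head with $m=1$.

1. (The decoder must sample.) If the head is faithful with decoder $\mathcal D$, then $\mathcal D(p)=p$ for every finitely supported $p$ with rational weights.
2. (Attention must be a posterior.) With sampling, the head is faithful if and only if it is calibrated.
3. (A deterministic embedding must quantize.) With sampling and a deterministic code, the head is faithful if and only if its attention weights are those of a quantized head.

The first statement excludes the mean, the median, the mode, and sampling at a temperature other than one. The third applies to arbitrary query and key networks, since it assumes no symmetry or regularity. Within this class, the two unusual choices made by Chronos are therefore forced, unless the embedding is random.

The positive direction holds for longer motifs too. It is essentially known (see Appendix A), and we include it for comparison.

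**Proposition 2.** For every $m$ and every context, the empirical distribution of the first $T$ outputs of a quantized or dithered head converges almost surely to $\rho$ as $T\to\infty$.

As $L\to\infty$, these heads thus recover the marginal law of any stationary ergodic source, however the bins or the bandwidth are chosen.

> **Summary:** A single-token sampling head preserves every climate exactly when its attention is calibrated. Quantization achieves this deterministically, and dithering achieves it with a continuous embedding.

## 3 Density Bias: Does Sharper Attention Remove It?

In this section, we describe the error of a continuous head and show that it can persist as $\varepsilon\to0$. Proofs are in Appendix C.

**A POWER LAW.** Suppose that a series moves so slowly that each value $v$ has the constant key $(v,\dots,v)$. Let $\sigma$ be the distribution of the values, or any nonzero finite measure, and take $\boldsymbol\phi(x)=x$. The head then draws $v$ with probability proportional to
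$$
\prod_{i=1}^m e^{-(w_i-v)^2/2\varepsilon^2}\,\sigma(dv).
$$
We call this process the *frozen chain*.

**Proposition 3.** The frozen chain has a stationary version in which $m+1$ consecutive values have law proportional to
$$
\Gamma(dw_1\cdots dw_{m+1})=\prod_{i<j}e^{-(w_i-w_j)^2/2\varepsilon^2}\prod_{i=1}^{m+1}\sigma(dw_i).\tag{1}
$$
If $\sigma$ has a bounded continuous density $p$, the stationary density of one value tends to $p^{m+1}/\int p^{m+1}$ as $\varepsilon\to0$.

The case $m=1$ is familiar from diffusion maps. The bandwidth controls how fast the distortion develops, but the distortion itself does not shrink with $\varepsilon$.

**GENERIC DATA.** Chaotic dynamics need not remove this effect. Let $f(x)=4x(1-x)$ on $[0,1]$, and let $\mathcal M$ be its invariant probability measures, with the weak topology. Take $m=1$ and an infinite context with law $\mu\in\mathcal M$. From $x$, a continuous head with similarity $\kappa_n$ draws $y$ proportionally to $\kappa_n(x,y)\mu(dy)$ and outputs $f(y)$. This chain has a unique stationary law $\pi_n(\mu)$.

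**Theorem 4.** Let $\kappa_n$ be any sequence of continuous heads with $\kappa_n(x,y)\to0$ whenever $x\ne y$. The embeddings may vary with $n$. There is a residual subset of $\mathcal M$, consisting of ergodic measures, such that for each $\mu$ in it, every element of $\mathcal M$ is an accumulation point of $\pi_n(\mu)$.

For such data, sharper and sharper heads come close to the fixed point $0$, to each periodic orbit, and to the arcsine law.

> **Summary:** Continuous heads favor dense parts of the context. With infinite context and generic logistic-map data, their climate does not even converge as attention sharpens.

## 4 Interaction of Design Choices: When Does a Forecast Collapse?

Baire-generic measures can be very irregular, and Theorem 4 lets the context grow first. We now give a case study with an explicit source and finite contexts. The proof is in Appendix D.

**THE SOURCE.** Intermittent series alternate between long quiet phases and short bursts (Pomeau and Manneville, 1980). Fix $\alpha\in(0,1)$ and $m\ge1$, and define the flow
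$$
F^s(x)=(x^{-\alpha}-s)^{-1/\alpha},\qquad F^1(x)=x+x^{1+\alpha}/\alpha+O(x^{1+2\alpha}).
$$
Let $a_0=(m+1)^{-1/\alpha}$. The *episode* started at $U\in(0,a_0)$ has two parts:

- the *laminar* values $F^j(U)<1$, for all integers $j\ge0$ with $U^{-\alpha}-j>1$;
- a *burst* of $m$ copies of the value $2$.

The source concatenates episodes started at $U_1,U_2,\dots$. The numbers $U_i/a_0$ are either i.i.d. uniform on $(0,1)$, or the orbit of a uniform point under $u\mapsto2u\bmod1$. In the second case, the series is deterministic and chaotic. Since $\alpha<1$, episodes have finite mean length. The source therefore has a climate $\mu$, with no atom at $0$ and a density of order $x^{-\alpha}$ near $0$.

**Theorem 5.** Fix $\gamma>0$, $K\ge1$, and an injective, continuous, piecewise affine map $\boldsymbol\phi:[0,2]\to\mathbb R^d$ with finitely many pieces, such as an injective ReLU network. Let the context be the first $n$ episodes, let $\varepsilon=n^{-\gamma}$, and let $n\le T\le n^K$. Write $\hat\mu$ for the empirical distribution of the first $T$ generated values, and set
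$$
\Lambda=\min(\gamma,1)\big((m+1)\alpha-1\big)-\frac{2m\alpha\gamma}{2+\alpha}.
$$
As $n\to\infty$, the following limits hold weakly in probability.

1. (Correct climate.) If $\Lambda<0$, the continuous head has $\hat\mu\to\mu$.
2. (Collapse.) If $\Lambda>0$, the continuous head has $\hat\mu\to\delta_0$.
3. (Quantization.) The quantized head with bins of width $\varepsilon$ has $\hat\mu\to\mu$, whatever the value of $\Lambda$.

Moreover, with probability tending to one, every key selected by the continuous head in these $T$ steps lies within $\varepsilon^{1/3}$ of its query.

The condition $\Lambda>0$ is equivalent to
$$
\alpha>\alpha_c(m)=\frac4{1+\sqrt{8m+9}}\qquad\text{and}\qquad\gamma<\gamma_c=\frac{(2+\alpha)((m+1)\alpha-1)}{2m\alpha}.
$$

| motif length $m$ | 1 | 2 | 5 | 16 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_c(m)$ | 0.781 | 2/3 | 1/2 | 0.315 | $\to0$ |

When $\alpha>\alpha_c(m)$, we have $\gamma_c>1$. A fixed interval of laminar values holds on the order of $n$ context values, so $\gamma=1$ is the resolution of the context itself. Attention at that resolution still collapses. The collapse is also fast: it occurs at $T=n$, which is shorter than the context.

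The exponent has a simple heuristic explanation. Near $0$, the dynamics push a value up by about $x^{1+\alpha}$ per step. Attention pulls it toward denser data by about $\varepsilon^2/x$. The pull wins below $x_*=\varepsilon^{2/(2+\alpha)}$. There, Proposition 3 replaces the density $x^{-\alpha}$ by $x_*^{m\alpha}x^{-(m+1)\alpha}$, down to the scale $\max(\varepsilon,1/n)$. The mass at that scale is $n^\Lambda$.

> **Summary:** On this source, a continuous head can match motifs almost perfectly and still spend almost all of its time near zero. The failure has a sharp threshold, which falls as the motif length grows.

## 5 Conclusion

For a parroting head, sampling alone does not preserve long-run statistics. With single-token queries, preserving them for all contexts also requires calibrated attention, and quantization is the only deterministic way to obtain it. Continuous heads have a density bias that can dominate at large scale. Two questions remain open: what happens on the boundary $\Lambda=0$, and how much of this bias is present in trained TSFMs.

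## Appendix A: Related Work

### A.1 Parroting and Long Generation

Zhang and Gilpin (2025b) model parroting as kernel regression. They argue that it preserves invariant quantities in the limit of long contexts and exact matching. That argument concerns one query and the block that follows it. Theorems 4 and 5 show what can change when sampled outputs are fed back.

Bao et al. (2026) find empirically that small quantized transformers estimate a transfer operator on delay vectors, as in Ulam's method. Our quantized head is such an estimator. Ildiz et al. (2024) and Blumer et al. (2026) study long generation in which outputs become new keys. That source of self-reinforcement is absent here.

### A.2 Kernel Resampling

The continuous head is a form of the local bootstrap (Paparoditis and Politis, 2002). It is related to matched-block resampling (Carlstein et al., 1998) and texture synthesis (Levina and Bickel, 2006). The consistency results in this literature assume mixing and regularity of the source.

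The dithered head is the model of Rajarshi (1990). Henter et al. (2018) observe that a cyclic context gives it an explicit stationary law, which is the identity behind Proposition 2. The quantized case is the classical corresponding fact about $n$-gram models. Attention has also been interpreted as a posterior (e.g., Chedid, 2026). The contribution of Theorem 1 is the converse: nothing else is faithful.

### A.3 Density Drift and Intermittency

The drift of a row-normalized kernel toward dense regions is known from diffusion maps (Coifman and Lafon, 2006). Sander et al. (2022) compare softmax with doubly stochastic attention, and Gottwald et al. (2024) use doubly stochastic kernels for generation. We study how this drift competes with the dynamics, and how the competition depends on $m$.

Pomeau–Manneville circle maps with $\alpha<1$ are stable under small additive noise (Shen and van Strien, 2012). Theorem 5 shows that the small perturbations created by attention can behave very differently near a neutral fixed point. Its proof uses two standard tools, monotone coupling and resistance estimates.

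## Appendix B: Details of Calibration (from Section 2)

### B.1 Proof of Theorem 1

**Proof of the First Statement.** Write $p_x=n_x/N$ with positive integers $n_x$. The directed multigraph with $n_xn_y$ edges from $x$ to $y$ is connected and balanced. An Euler circuit gives a cyclic context with $\rho=p$, in which the successors of each token also have law $p$. Attention depends on a position only through its key. Hence the predictive law is always $p$, and faithfulness gives $\mathcal D(p)=p$.

**Proof of the Second Statement.** If the head is calibrated, then $\mathbb EA=\rho$ under the prior $\rho$. The attended position is then uniform, so its value has law $\rho$.

Conversely, suppose that the head is faithful, and fix a finite set $S$ of tokens. Let $r$ be the vector $(\kappa(z,y))_{y\in S}$, normalized to sum to one. Let $\lambda_x$ be the law of $r$ when $z\sim Q(x,\cdot)$.

Consider a context with one run of $Nn_x$ copies of each $x\in S$, and let $N\to\infty$. The law of $A$ does not depend on $N$. The fraction of copies of $y$ that are followed by $y$ tends to one. Faithfulness therefore gives $\mathbb EA=p$ for every positive rational prior on $S$. By continuity and homogeneity,
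$$
\sum_{x}p_x\int\frac{r_y}{\langle p,r\rangle}\,\lambda_x(dr)=1\qquad\text{for all }y\in S,\ p\in(0,\infty)^S.\tag{2}
$$

Define
$$
G_x(p)=\int\log\langle p,r\rangle\,\lambda_x(dr),\qquad \Psi(p)=\sum_xp_xG_x(p).
$$
These functions are smooth because $\langle p,r\rangle\ge\min_xp_x$. By (2), $\partial_y\Psi=G_y+1$. Symmetry of second derivatives gives $\partial_xG_y=\partial_yG_x$, that is,
$$
\int\frac{r_x\lambda_y(dr)-r_y\lambda_x(dr)}{\langle p,r\rangle}=0 .
$$
Differentiate repeatedly at $p=(1,\dots,1)$, where $\langle p,r\rangle=1$. All moments of the signed measure in the numerator vanish. Since the simplex is compact,
$$
r_x\,\lambda_y(dr)=r_y\,\lambda_x(dr).\tag{3}
$$
Summing over $y$ gives $\lambda_x(dr)=r_x\lambda(dr)$, where $\lambda=\sum_y\lambda_y$. Under a prior $p$ with support $S$, the pair $(X,r)$ thus has law $p_xr_x\lambda(dr)$. Hence $\mathbb P(X=y\mid r)=A_y$. Since $A$ is a function of $r$, the head is calibrated.

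**Proof of the Third Statement.** For a deterministic code, write the similarity as $\kappa(x,y)$. Each $\lambda_x$ is a point mass at some vector $r^x$. If $\kappa(x,y)>0$, then (3) forces $r^x=r^y$ and $r^x_x=r^x_y$, for every finite $S$ containing $x$ and $y$.

So the rows $\kappa(x,\cdot)$ and $\kappa(y,\cdot)$ are proportional, and $\kappa(x,y)=\kappa(x,x)$. It follows that $\kappa(x,y)>0$ is an equivalence relation and that each row is constant on its class. These are the weights of a quantized head. Conversely, quantized attention is the posterior of $X$ given its bin, so it is calibrated. ∎

### B.2 Proof of Proposition 2

After a quantized head selects position $j$, its query has the same bins as $\mathbf k_{j+1}$. It then selects uniformly among the positions whose keys have those bins. This chain on positions is doubly stochastic. It is irreducible because each move $j\to j+1$ is possible. Its long-run frequencies are therefore uniform.

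For the dithered head, let $J$ be uniform, and let the query be an independently dithered embedding of $\mathbf k_J$. Drop the oldest code and append a fresh code of $x_J$. The result is a dithered embedding of $\mathbf k_{J+1}$, and $J+1$ is uniform. Attention now resamples the position from its posterior, which preserves the joint law. So this law is invariant. After $m$ steps from any state, the chain has a law equivalent to it, and the ergodic theorem applies from every start. ∎

## Appendix C: Details of the Density Bias (from Section 3)

### C.1 Proof of Proposition 3

Under $\Gamma$, the conditional law of the last coordinate given the first $m$ is the frozen transition law. Since $\Gamma$ is symmetric, its first $m$ and last $m$ coordinates have the same marginal. This proves stationarity. For the limit, substitute $w_i=w_1+\varepsilon t_i$ for $i\ge2$ and apply dominated convergence. ∎

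### C.2 Proof of Theorem 4

The map $f$ is a continuous factor of the full shift on two symbols. Hence uniform measures on periodic orbits are dense in $\mathcal M$, and ergodic measures form a dense $G_\delta$ (Sigmund, 1974). The convex set $\mathcal M$ has no isolated points, and there are finitely many orbits of each period. So every nonempty open subset contains periodic measures of arbitrarily large minimal period.

**Step I: Reduction.** Each $\kappa_n$ is continuous and bounded below, so Doeblin's condition gives a unique $\pi_n(\mu)$. The stationarity equation passes to weak limits in $\mu$. By uniqueness, $\pi_n$ is continuous.

Let $V$ be an open set of probability measures that meets $\mathcal M$. Then
$$
G_{V,N}=\{\mu\in\mathcal M:\ \pi_n(\mu)\in V\text{ for some }n\ge N\}
$$
is open. By Baire's theorem and a countable base of sets $V$, it suffices to show that $G_{V,N}$ is dense.

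**Step II: Two orbits.** Let $A\ne B$ be periodic orbits, with uniform measures $\mu_A$ and $\mu_B$. Set $\mu=(1-\eta)\mu_A+\eta\mu_B$ for some $\eta\in(0,1)$. Its atoms have masses $a=(1-\eta)/|A|$ and $b=\eta/|B|$. Write $\pi=\pi_n(\mu)$.

As $n\to\infty$, the transition matrix tends to the permutation $f$. The stationary flow out of $A$ is therefore $o(\pi(A))$, and it equals the flow into $A$. Thus $\pi(\cdot\mid A)$ is asymptotically $f$-invariant, and it tends to $\mu_A$. The same holds for $B$.

Let $s_n=\sum_{x\in A,\,y\in B}\kappa_n(x,y)>0$. Since $\kappa_n$ is symmetric, equality of the two flows reads
$$
\frac{\pi(A)}{|A|}\,\frac ba\,s_n=(1+o(1))\,\frac{\pi(B)}{|B|}\,\frac ab\,s_n .
$$
Consequently,
$$
\frac{\pi(B)}{\pi(A)}\longrightarrow\frac{\eta^2\,|A|}{(1-\eta)^2\,|B|}.\tag{4}
$$

**Step III: Density.** Let $O\subset\mathcal M$ be open and nonempty. Choose $B$ with $\mu_B\in V$. Choose $\eta>0$ and a nonempty open set $O'$ with $(1-\eta)O'+\eta\mu_B\subset O$. Finally, choose $\mu_A\in O'$ with $|A|$ sufficiently large. Then $\mu\in O$, and (4) gives $\pi_n(\mu)\in V$ for all large $n$. ∎

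## Appendix D: Details of the Collapse (from Section 4)

### D.1 Notation

Constants $c,C>0$ may depend on $m,\alpha,\gamma,K,\boldsymbol\phi$, and $n$ is large. We write $A\lesssim B$ if $A\le B(\log n)^C$, and $A\approx B$ if this holds in both directions. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many steps without comment.

The map $\boldsymbol\phi$ is bi-Lipschitz, and it is affine near $0$. After multiplying $\boldsymbol\phi$ and $\varepsilon$ by the same constant, we may assume that it is an isometry on some interval $[0,c_0]$. Set
$$
\Delta=\varepsilon\log n,\quad x_*=\varepsilon^{2/(2+\alpha)},\quad R_-=\frac{x_*}{\log n},\quad R_+=x_*\log^2n,\quad\delta=\varepsilon^{1/7},
$$
$$
\ell=\max(\varepsilon,1/n),\quad b=(m+1)\alpha,\quad\Theta=x_*^{m\alpha}\ell^{1-b}\approx n^\Lambda,\quad W(x)=x^{1+\alpha}+\Delta .
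$$
Each of $x_*^{1+\alpha},\ \varepsilon,\ x_*,\ \delta$ is smaller than the next by a power of $n$.

If $\Lambda>0$, the inequality $b-1<m\alpha$ gives $\min(\gamma,1)>2\gamma/(2+\alpha)$. Hence
$$
\Lambda>0\quad\Longrightarrow\quad\ell\le n^{-c}x_* .\tag{5}
$$

### D.2 Proof of Theorem 5

We split the forecast into independent cycles (Steps I–II). We bound the time that a cycle takes after reaching $R_+$ (Steps III–IV). We then estimate the time spent below $R_+$ by comparison with frozen chains (Steps V–VI). Step VII combines these estimates.

**Step I: The context.** Let $N(x)=\#\{i\le n:U_i\le x\}$ and $U_{\min}=\min_iU_i$. For $x\le a_0$, we have $\mathbb EN(x)=nx/a_0$ and $\operatorname{Var}N(x)\le Cnx$. For the doubling map, the variance bound holds because the covariance of the indicators at lag $k$ is at most $Cx2^{-k}$.

With probability tending to one, the following bounds hold together:

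- $U_{\min}\ge1/(n\log n)$, by a union bound;
- $N(x)\le nx\log^2n$ at all dyadic $x\in[1/(n\log n),1]$, by Markov's inequality;
- $N(x)\ge nx/2$ at all dyadic $x\in[\log n/n,a_0]$, by Chebyshev's inequality;
- $L\le C\sum_iU_i^{-\alpha}\le C'n$, by the ergodic theorem.

We condition on such a context. Then $U_{\min}\approx1/n$, and $N(x)\approx nx$ on $[U_{\min},a_0]$.

Let $\nu$ be the counting measure of the laminar values that are at least $m$ steps into their episodes. We claim that
$$
\nu([x,x+\varepsilon))\approx n\varepsilon(x+\varepsilon)^{-\alpha}\qquad\text{for }U_{\min}\le x\le3R_+ .\tag{6}
$$
In this range, the steps of an episode are much shorter than $\varepsilon$. Each episode that starts below $x+\varepsilon/2$ contributes at least $c\varepsilon(x+\varepsilon)^{-1-\alpha}$ points, which gives the lower bound. If $x\ge\varepsilon$, at most $N(2x)$ episodes contribute, each with at most $C\varepsilon x^{-1-\alpha}$ points. If $x<\varepsilon$, the count is at most $\sum_{U_i\le2\varepsilon}U_i^{-\alpha}\lesssim n\varepsilon^{1-\alpha}$. This proves (6).

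**Step II: Cycles.** The *pattern* of a key or query records which of its entries equal $2$. For now, restrict attention to keys with the same pattern as the query. Step VII removes this restriction.

The forecast then splits into i.i.d. *cycles*. A cycle starts from the query $(2,\dots,2)$ and outputs a value $U$ chosen uniformly from $U_1,\dots,U_n$. Every episode has more than $m$ laminar values, so the next $m-1$ outputs are laminar. The query then stays fully laminar until a $2$ is produced. Exactly $m-1$ further $2$'s follow, and the cycle ends.

Let $D_t$ be the distance, after embedding, between the query and the selected key at step $t$. It is $0$ at the start of a cycle. The key that follows the selected key in the context has the pattern of the new query and lies within $D_t$ of it. A key farther than $D_t+\Delta$ has relative weight at most $e^{-\log^2n/2}$. Therefore, w.o.p.,
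$$
D_{t+1}\le D_t+\Delta.\tag{7}
$$
Each output is the successor of a context value within $CD_t$ of the previous output. In particular, w.o.p. the first fully laminar query is
$$
(U,F^1(U),\dots,F^{m-1}(U))+O(\Delta).\tag{8}
$$

Let $t_0$ be the first time at which the query is fully laminar with mean at least $R_+$. Call the fully laminar steps before $t_0$ *trapped*, and let $\tau$ be their number. By (8), w.o.p. $\tau=0$ unless $U\le2R_+$.

**Step III: Outputs and queries stay narrow.** Let $\mathbf w$ consist of laminar context values, with mean $x\le\varepsilon^{1/8}$. We first show that the output $v$ satisfies, w.o.p.,
$$
|v-x|\le CW(x).\tag{9}
$$

A value $v\le c_0$ in the support of $\nu$ has key entries $k_j(v)=F^{j-m-1}(v)$. They satisfy
$$
0\le v-k_j\le Cv^{1+\alpha},\qquad 0\le1-k_j'\le Cv^\alpha .
$$
Its weight $q(v)=\exp(-\sum_j(w_j-k_j)^2/2\varepsilon^2)$ obeys
$$
\varepsilon^2(\log q)'(v)=m(x-v)+\sum_j\big[(v-k_j)k_j'-(w_j-v)(1-k_j')\big].\tag{10}
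$$
Since $w_j\le mx$, the sum is $O((x+v)v^\alpha)$. Put $h=x^{1+\alpha}/\alpha$, take $c_0$ small, and take $C_1$ large. Whenever $|v-x|\ge C_1h$, the right side of (10) has the sign of $x-v$ and magnitude at least $|x-v|/4$.

Episodes take steps of size at most $Ch$ in $[0,2x]$. So two facts hold for a suitable $C_2>C_1$:

- The episode containing $\min_jw_j\le x$ supplies a point of $\nu$ in $[x+C_1h,x+C_2h]$.
- If $\nu$ has a point below $x-C_2h$, its episode supplies one in $[x-C_2h,x-C_1h]$.

Integrate (10) from these points. Every $v\le c_0$ with $|v-x|\ge C_2h+\Delta$ has relative weight at most $e^{-\log^2n/8}$. Keys with values above $c_0$ are at distance at least $c$ from the query, while the key in the first fact is at distance $o(1)$. This proves (9).

Next, let $x_t$ be the mean of the query at step $t$, and let $\omega_t$ be its largest entry minus its smallest. We claim that w.o.p.
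$$
\omega_t\le CW(x_t)\tag{11}
$$
from the first fully laminar query up to and including the first one with mean above $\delta$.

Suppose first that each output were exactly the mean of its query. Each of the next $m$ outputs would be a convex combination of $w_1,\dots,w_m$, with weight at least $1/m$ on $w_m$. Their spread would be at most $(1-1/m)\omega_t$.

When $x_t\le\delta$, the next $m$ means are at most $C(x_t+\Delta)$, so the errors in (9) are $O(W(x_t))$. For some $C_3$ and all $i\le m$, we obtain
$$
\omega_{t+m}\le(1-1/m)\,\omega_t+C_3W(x_t),\qquad \max(\omega_{t+i},|x_{t+i}-x_t|)\le\omega_t+C_3W(x_t).
$$
Suppose that $\omega_t\le C_4W(x_t)$, where $C_4\ge2mC_3$. The second inequality gives $W(x_{t+i})=(1+o(1))W(x_t)$. The first then gives $\omega_{t+m}\le C_4W(x_{t+m})$. Equation (8) starts the induction, which proves (11).

**Step IV: After time $t_0$.** We show that w.o.p.
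$$
\text{a cycle has at most }CU^{-\alpha}\text{ untrapped steps, and }D_t=o(\varepsilon^{1/3})\text{ throughout.}\tag{12}
$$

*Positive drift.* Let the query have mean $x\in[R_+/2,\delta]$ and satisfy (11). Write $W=W(x)$. In this range, $W=o(x)$ and $W^2/x=o(h)$. Parametrize outputs as $v=F^s(x)$. For $|s|\le CW/h$, we have $v=x+sh+o(h)$ and
$$
k_j=x+(s+j-m-1)h+o(h),\qquad\partial_sk_j=h\,(1+O(W/x)).
$$
Since $|w_j-k_j|=O(W)$,
$$
\varepsilon^2\,\partial_s\log q=\sum_j(w_j-k_j)\,\partial_sk_j=mh^2\Big(\frac{m+1}2-s+o(1)\Big).\tag{13}
$$

The outputs offered by one episode have $s$ in a lattice $\theta+\mathbb Z$, possibly cut off from below. This lattice has a center of symmetry $s_0\in[1/4,3/4]$. Keep only the points with $|s-s_0|\le CW/h$. For large $C$, the points discarded from all episodes have negligible total probability, by (9).

On the uncut lattice within this range, the weights $\exp(-mh^2(s-s_0)^2/2\varepsilon^2)$ give $s$ the mean $s_0$. By (13), the true weights are these weights times an increasing function of $s$. Cutting off the lattice from below is also multiplication by a nondecreasing function. Neither operation can lower the mean. So $s$ has conditional mean at least $1/4$ in each episode, and
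$$
\mathbb E[v-x]\ge h/5 .
$$

*Doubling the mean.* Let $S=\frac2{m(m+1)}\sum_jjw_j$. One step changes $S$ by exactly $\frac2{m+1}(v-x)$. Also, $|S-x|\le\omega=o(x)$.

Start from a mean $y\in[R_+,\delta]$, and stop when the mean leaves $[y/2,\min(2y,\delta)]$. Until then, the increments of $S$ have size $O(W(y))$ and conditional mean at least $cy^{1+\alpha}$. By Azuma's inequality, over $Cy^{-\alpha}$ steps the martingale part is w.o.p.
$$
O\big(W(y)\,y^{-\alpha/2}\log n\big)=o(y).
$$
Here we used $y\le\delta$ and $y^{1+\alpha/2}\ge\varepsilon\log^{2+\alpha}n$. So the mean exits upward within $Cy^{-\alpha}$ steps. Summing over successive doublings, it exceeds $\delta$ within $Cy^{-\alpha}$ steps.

*Finishing the cycle.* During trapped steps, (9) and (11) give $D_t\le C\Delta$. Together with (7), this gives $D_t\le C\Delta$ for all $t\le t_0$. For the next $CR_+^{-\alpha}$ steps, (7) gives
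$$
D_t\le C\Delta R_+^{-\alpha}=o(\varepsilon^{1/3}),
$$
because $2\alpha/(2+\alpha)<2/3$.

Let $y$ be the mean at time $t_0$. When the mean first exceeds $\delta$, the newest value $X$ is at least $\max(y,\delta)/2$, by (8) or (11). From then on, each step either produces a $2$ or lowers $X^{-\alpha}$ by $1+O(\varepsilon^{1/3}\delta^{-2})=1+o(1)$. So the cycle ends within $Cy^{-\alpha}$ steps of $t_0$. Since $y\ge R_+$, this is within the range of our bound on $D_t$. Since $y\ge U/2$, (12) follows.

**Step V: Exit times of frozen chains.** We use two pairs of parameters:
$$
(R,\lambda)=(R_+,-1/R_+)\qquad\text{and}\qquad(R,\lambda)=(R_-,1/R_-).
$$
Assume that $U_{\min}<R$. Consider the frozen chain with $\sigma(dv)=e^{\lambda v}\mathbf 1_{v\le2R}\,\nu(dv)$. Let $P$ be its transition operator on queries. Let $\tilde\tau$ be the first time the query has mean at least $R$, and set
$$
u(\mathbf w)=\mathbb E_{\mathbf w}\tilde\tau,\qquad\hat u(x)=u(x,\dots,x),\qquad u^*=\hat u(U_{\min}).
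$$
These quantities are finite, since $\sigma$ has finite support and charges $[R,2R]$.

The frozen transition law increases with each $w_j$ in the likelihood-ratio order. By monotone coupling, $u$ is nonincreasing in each coordinate. So $u\le u^*$ on $[U_{\min},\infty)^m$. Also, $u-Pu=1$ where the mean is below $R$, and $u=0$ elsewhere.

Let $I_j=[U_{\min}+j\varepsilon,U_{\min}+(j+1)\varepsilon)$ and $\sigma_j=\sigma(I_j)$. By (6),
$$
\sigma_j\approx n\varepsilon(\ell+j\varepsilon)^{-\alpha}
$$
for cells inside $[0,2R]$, and the upper bound holds for all cells.

Let $\Gamma$ be as in (1), with total mass $|\Gamma|$. Write $\mathbf w$ and $\mathbf w'$ for the first and last $m$ coordinates of a tuple. The AM–GM inequality and Gaussian decay give
$$
|\Gamma|\le C\sum_j\sigma_j^{m+1}\lesssim(n\varepsilon)^{m+1}\varepsilon^{-1}(\ell^{1-b}+R^{1-b}).\tag{14}
$$

*Upper bound.* By stationarity,
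$$
\mathcal E:=\int(u(\mathbf w)-u(\mathbf w'))^2\,d\Gamma=2\int u(\mathbf w)\,(u-Pu)(\mathbf w)\,d\Gamma\le2u^*|\Gamma| .
$$
Let $u_j$ be the average of $u$ over $I_j^m$ with respect to $\sigma^{\otimes m}$. Draw $m$ independent points from $I_j$, followed by $m$ from $I_{j+1}$, and slide a window of length $m$ along this list. Telescoping and Cauchy–Schwarz give
$$
(u_j-u_{j+1})^2\le C\min(\sigma_j,\sigma_{j+1})^{-(m+1)}\,\mathcal E_j .
$$
Here $\mathcal E_j$ is the part of $\mathcal E$ on $\bigcup_{i=1}^mI_j^i\times I_{j+1}^{m+1-i}$, where the Gaussian factor in (1) is bounded below. These sets are disjoint for different $j$.

Let $I_J$ be the first cell contained in $[R,\infty)$, so that $u_J=0$. A second use of Cauchy–Schwarz gives $u_0^2\le C\mathcal R\mathcal E$, where
$$
\mathcal R=\sum_{j<J}\min(\sigma_j,\sigma_{j+1})^{-(m+1)}\lesssim(n\varepsilon)^{-(m+1)}\varepsilon^{-1}R^{1+b}.
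$$

It remains to compare $u^*$ with $u_0$. We have $\sigma_j\lesssim\sigma_0$ for all $j$. From any query in $I_0^m$, the law after $m$ steps therefore dominates $p_0$ times the normalized product measure on $I_0^m$, for some $p_0\gtrsim1$. Since $u\le m+P^mu$,
$$
u^*\le m+p_0u_0+(1-p_0)u^* .
$$
Hence $u^*\le m/p_0+C(\mathcal R|\Gamma|u^*)^{1/2}$. By (14) and $\varepsilon^2\approx R^{2+\alpha}$,
$$
u^*\lesssim B:=\Theta/x_*+x_*^{-\alpha}.\tag{15}
$$
Markov's inequality, iterated with the Markov property, now gives $\tilde\tau\lesssim B$ w.o.p. from every start in $[U_{\min},\infty)^m$.

*Lower bound.* Assume $\Lambda>0$. Let $\psi$ equal $1$ on $[0,R/2]$, vanish on $[3R/4,\infty)$, and be linear in between. Write $\bar w$ for the mean of $\mathbf w$, and $w_{\min}$ for the minimum of all $m+1$ coordinates. Then
$$
\int\psi(\bar w)\,d\Gamma=\int\big(\psi(\bar w)-\psi(w_{\min})\big)\big(u(\mathbf w)-u(\mathbf w')\big)\,d\Gamma .\tag{16}
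$$
Indeed, $u-Pu=1$ wherever $\psi(\bar w)\neq0$, and the term with $\psi(w_{\min})$ integrates to zero by the symmetry of $\Gamma$.

By (5), the first $\lceil\ell/\varepsilon\rceil$ cells lie in $[0,R/2]$. So the left side of (16) is $\gtrsim(n\varepsilon)^{m+1}\varepsilon^{-1}\ell^{1-b}$.

On the right side, tuples of diameter above $\Delta$ contribute negligibly, by (1) and (15). Every other contributing tuple lies in an interval $[i\Delta,(i+2)\Delta]\subset[R/3,R]$. For the tuples in one such interval:

- the first factor is at most $4\Delta/R$ in absolute value;
- the second is at most $\hat u(i\Delta)-\hat u((i+2)\Delta)$ in absolute value, by monotonicity;
- their total $\Gamma$-mass is $\lesssim(n\varepsilon)^{m+1}R^{-b}$.

The differences of $\hat u$ sum to at most $2\hat u(R/3)$. Comparing the two sides of (16) gives
$$
\hat u(R/3)\gtrsim\varepsilon^{-2}R^{1+b}\ell^{1-b}\approx\Theta/x_*\gtrsim u^* .
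$$
The Markov property gives $\mathbb E\tilde\tau^2\le2u^*\,\mathbb E\tilde\tau$. By the Paley–Zygmund inequality, the chain started at $(R/3,\dots,R/3)$ satisfies
$$
\mathbb P(\tilde\tau\ge H)\gtrsim1\qquad\text{for }H=\hat u(R/3)/2\approx\Theta/x_* .\tag{17}
$$

**Step VI: Comparison with the forecast.** Let the true query have mean $x<R$ and satisfy (11). Here $W(x)\le2\Delta$. Up to negligible probability, the true and frozen transition laws at this query both live on $|v-x|\le C\Delta$. For the true law, this is (9). For the frozen law, it holds because Step III found a point of $\nu$ within $C_2h\le\varepsilon$ of $x$.

Let $\tilde q(v)=\exp(-m(v-x)^2/2\varepsilon^2)$. On this range, (10) gives
$$
-C\Delta R^\alpha/\varepsilon^2\ \le\ \big(\log(q/\tilde q)\big)'\ \le\ CR^{1+\alpha}/\varepsilon^2 .
$$
For $R=R_+$, the left side exceeds $\lambda=-1/R$. So the true output stochastically dominates the frozen output. For $R=R_-$, the right side is below $\lambda=1/R$, and the domination is reversed. Both comparisons hold up to negligible probability.

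The frozen chain is monotone. We can therefore couple it with the forecast so that, w.o.p., the two queries stay ordered until the true mean reaches $R$.

For $R=R_+$, start both chains at the first fully laminar query. Then $\tau\le\tilde\tau$, so
$$
\tau\lesssim B\quad\text{w.o.p.}\tag{18}
$$
This is trivial if $U_{\min}\ge R_+$. In particular, cycles have polynomial length w.o.p., which justifies our union bounds.

For $R=R_-$ and $\Lambda>0$, suppose that $U\le R/4$. By (8), the first fully laminar query lies below $(R/3,\dots,R/3)$, where we start the frozen chain. Then $\tau\ge\tilde\tau$. By (5) and Step I, $\mathbb P(U\le R/4)\gtrsim x_*$. With (17), this gives
$$
p_1:=\mathbb P(\tau\ge H)\gtrsim x_* .\tag{19}
$$

**Step VII: Conclusion.** By (12), w.o.p. there is always a key of the correct pattern within $o(\varepsilon^{1/3})$ of the query. Keys of other patterns are at distance at least $c$. So the restricted and unrestricted forecasts can be coupled to agree for $T$ steps w.o.p. This removes the restriction of Step II and proves the last claim of the theorem.

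Replace any cycle that violates one of the w.o.p. bounds by the episode started at its first value, and set $\tau=0$ for it. The cycles remain i.i.d., and the first $T$ outputs change with negligible probability. The length bounds in (12) and (18) now hold surely.

**Proof of the First Statement.** If $\Lambda<0$, then (18) gives
$$
\mathbb E\tau\lesssim B\,N(2R_+)/n\lesssim\Theta+x_*^{1-\alpha}\le n^{-c}.
$$
For a continuous function $g$ on $[0,2]$, let $Z_g$ be its sum over a cycle. Let $z_g(U)$ be its sum over the episode with the same first value.

Fix $\eta>0$. Call $U$ *regular* if $U\ge\eta$ and $\operatorname{dist}(U^{-\alpha},\mathbb Z)\ge\eta$. A regular episode has bounded length. By (7), the corresponding cycle has the same length, and its values differ by $O_\eta(\Delta)$. Using (12) for the other cycles,
$$
\mathbb E|Z_g-z_g(U)|\le o(1)+C\|g\|_\infty\Big(\mathbb E\tau+\frac1n\sum_{U_i\text{ irregular}}U_i^{-\alpha}\Big).\tag{20}
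$$
By the ergodic theorem, the last average converges to an integral that vanishes as $\eta\to0$. So the left side tends to zero in probability.

The ergodic theorem also shows that $z_g(U)$ is asymptotically uniformly integrable, with mean tending to $\bar z_g=a_0^{-1}\int_0^{a_0}z_g$. Apply the weak law of large numbers for triangular arrays. For each $s>0$, the average of $Z_g$ over the first $\lfloor sT\rfloor$ cycles tends to $\bar z_g$ in probability.

Taking $g=1$ shows that $T$ steps contain $(1+o(1))T/\bar z_1$ cycles. For $g\ge0$, bounding the forecast between whole cycles then gives
$$
\int g\,d\hat\mu\longrightarrow\bar z_g/\bar z_1=\int g\,d\mu .
$$

**Proof of the Second Statement.** Let $M$ be the number of cycles begun in the first $T$ steps. It is a stopping time for the sequence of cycles. It is at most the index of the $\lceil T/H\rceil$-th cycle with $\tau\ge H$. By (19), (5) and $T\ge n$,
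$$
\mathbb EM\le\frac{T/H+1}{p_1}\lesssim\frac T\Theta+\frac1{x_*}\le Tn^{-c}.
$$
By (12), a cycle has on average at most $\frac Cn\sum_iU_i^{-\alpha}=O(1)$ untrapped steps. By Wald's identity, the expected number of untrapped steps among the first $T$ is $o(T)$. Every trapped output is at most $2R_+$, which tends to zero. Hence $\hat\mu\to\delta_0$.

**Proof of the Third Statement.** For the quantized head, each selected key is within $\varepsilon$ of its query in every coordinate. So patterns always match, cycles are i.i.d., and regular cycles track their episodes as before.

By the proof of Proposition 2, the chain of selected positions is irreducible with uniform stationary law. Exactly $n$ positions have the key $(2,\dots,2)$. By Kac's formula, the mean cycle length is $L/n$, which is also the mean episode length.

Regular cycles have the same lengths as their episodes. So irregular cycles contribute the same expected length as irregular episodes. This gives (20) without the term $\mathbb E\tau$, and the rest of the first proof applies. ∎

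### D.3 Discussion of the Assumptions

- *Why does a burst last $m$ steps?* It clears the query, which makes the cycles independent. The source therefore depends on $m$ through the burst length and $a_0$. Neither affects the exponent of its density near $0$.
- *Why is the embedding fixed in Theorem 5?* A continuous embedding that varies with $n$ can approximate a quantizer on a finite context. The theorem concerns embeddings that keep the geometry of the input while attention sharpens.
- *Why can the embedding vary in Theorem 4?* There, the context and the horizon are infinite before attention sharpens. Any positive attention between different orbits then has time to act.
- *Why is the context cyclic?* This gives every position a key and makes Theorem 1 and Proposition 2 exact. In Theorem 5, it only joins the last burst to the first episode.
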